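# Extreme Equilibria: A Short Proof by Counting Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudov, Sandomirskiy, and Yariv (2026) show that a regular Nash equilibrium of a finite game is a vertex of the correlated equilibrium polytope exactly when no more than two agents mix. We give a short proof of this theorem and of their accompanying bound on the dimension of the face containing the equilibrium. Once degrees of freedom are grouped by coalitions, the main technical estimate takes one line and covers any number $k\ge 3$ of mixing agents. The same argument shows that no quasi-strict equilibrium with three or more mixing agents is a vertex, whether or not it is regular.

## 1 Introduction

A mediator who privately recommends actions can sustain a whole polytope of outcomes, the correlated equilibria. A linear objective with a unique optimum on this polytope selects a vertex. Hence a Nash equilibrium that is not a vertex is suboptimal for every such objective. Which Nash equilibria are vertices?

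Rudov, Sandomirskiy, and Yariv (2026), henceforth RSY, answer this question for regular equilibria of finite games: the vertices are those in which at most two agents mix. They compare the number of action profiles in the support with the number of binding incentive constraints. The comparison is immediate when all mixing agents use two actions. With supports of unequal sizes, it becomes the most technical part of their proof. This paper shows that the general case is nearly as easy as the binary one.

To see the idea, suppose $k$ agents mix, with agent $i$ using $d_i+1$ actions, and order them so that $d_1\ge\dots\ge d_k\ge1$. Expand the number of profiles, $\prod_i(1+d_i)$, into one monomial for each coalition of agents. The equations to be satisfied number $1+\sum_i d_i+\sum_i d_i^2$. The empty coalition and the singletons cancel the first two terms, leaving only the squares. Regularity gives $d_1\le D=d_2+\dots+d_k$, and therefore

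$$\sum_i d_i^2\ \le\ d_1^2+d_2D\ \le\ d_1D+d_1d_2 .$$

The pairs containing agent 1 supply $d_1D$. If a third agent mixes, the coalition $\{1,2,3\}$ supplies at least $d_1d_2$. All other coalitions, including $\{2,3\}$, are left over, so the equilibrium is not a vertex.

**A Shorter Proof** We retain RSY's constraint count and dispense with two technical components of their argument. The first is an auxiliary inequality, which they prove by a polynomial identity for $k=3$ and by estimating partial derivatives over a polyhedral region for $k\ge4$. The line above replaces both cases, and listing the leftover coalitions gives their full dimension bound. The second is the analysis of support sizes and of a block Jacobian for $k\le2$. In its place we use one immediate consequence of regularity: no agent can change her mixing weights alone and keep all the others indifferent. This property also gives $d_1\le D$, so it drives both directions of the theorem.

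**Beyond Regularity** For a quasi-strict equilibrium, the same property follows from being a vertex. Consequently, a quasi-strict equilibrium is a vertex if and only if it is regular and at most two agents mix. This removes the restriction on support sizes that RSY impose when they relax regularity.

### Related literature

Correlated equilibrium is due to Aumann (1974). The closest work is RSY, which contains the only earlier proof of Theorem 1 that we know. The theorem, the tangent-space description in Lemma A.1, and the constraint count are theirs, and we reprove everything we use. The constraints that bind at a quasi-strict equilibrium were identified by Viossat (2008). A similar count for harmonic games with equally many actions appears in Candogan, Menache, Ozdaglar, and Parrilo (2011). Draisma, Hoyer, and Portakal (2026) study the dimension of the whole polytope in generic games.

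For two agents, Cripps (1995), Evangelista and Raghavan (1996), and Canovas, Hansen, and Jaumard (1999) show that extreme points of maximal convex sets of Nash equilibria are extreme correlated equilibria. Our row-and-column argument for this case is a shortened form of the one in RSY.

The bound $d_1\le D$, which RSY call the polygon inequality, is classical; see Chin, Parthasarathy, and Raghavan (1974), Kreps (1981), and McKelvey and McLennan (1997). Sandomirskiy and Wincelberg (2026, Proposition 4.3) study which quasi-strict equilibria are extreme among *coarse* correlated equilibria. They use the two-agent fact that extremality forces equal support sizes, and Appendix B uses its many-agent counterpart.

## 2 Model

There are finitely many agents $i=1,\dots,n$, each with a finite action set $A_i$ and a utility function $u_i\colon A\to\mathbb R$, where $A=\prod_iA_i$. We take $n\ge2$, adding an agent with a single action if necessary. For any vector $\rho\in\mathbb R^{A_{-i}}$, write $u_i(a_i,\rho)=\sum_{a_{-i}}\rho(a_{-i})u_i(a_i,a_{-i})$. Vectors indexed by a subset of profiles are extended by zero, and $x\times y$ denotes the vector with entries $x(a)y(b)$.

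A distribution $\mu\in\Delta(A)$ is a **correlated equilibrium** if its slices $\mu(a_i,\cdot)\in\mathbb R^{A_{-i}}$ satisfy

$$u_i\big(a_i,\mu(a_i,\cdot)\big)\ \ge\ u_i\big(a_i',\mu(a_i,\cdot)\big)\qquad\text{for all } i \text{ and } a_i,a_i'\in A_i. \tag{1}$$

A Nash equilibrium is a correlated equilibrium of the form $\nu=\nu_1\times\dots\times\nu_n$. It is **extreme** if it is a vertex of the polytope of correlated equilibria.

Fix a Nash equilibrium $\nu$ with support $S=S_1\times\dots\times S_n$, and put $d_i=|S_i|-1$. Throughout, agents are labeled so that $d_1\ge\dots\ge d_n$, and $k$ is the number of mixing agents, those with $d_i\ge1$. We write $\nu_{-i}$ and $\nu_{-ij}$ for the products that omit the indicated agents.

**Indifference and regularity** Choose reference actions $a_i^*\in S_i$ and define linear maps $G_i\colon\mathbb R^{S_{-i}}\to\mathbb R^{d_i}$ by

$$G_i(\rho)=\big(u_i(a_i,\rho)-u_i(a_i^*,\rho)\big)_{a_i\in S_i\setminus\{a_i^*\}}.$$

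The $d_i$ equations $G_i(\rho)=0$ say that all actions in $S_i$ do equally well against $\rho$. In particular, $G_i(\nu_{-i})=0$.

The equilibrium is **quasi-strict** if, for every $i$, all pure best responses to $\nu_{-i}$ lie in $S_i$. Following Harsanyi (1973) and RSY, it is **regular** if it is quasi-strict and the map $(\sigma_1,\dots,\sigma_n)\mapsto(G_i(\sigma_{-i}))_i$ on $\prod_i\Delta(S_i)$ has a nonsingular Jacobian at $\nu$. By multilinearity, nonsingularity means that for vectors $x_j\in\mathbb R^{S_j}$, each with coordinates summing to zero,

$$\sum_{j\ne i}G_i(x_j\times\nu_{-ij})=0\ \text{ for all } i\qquad\Longrightarrow\qquad x_1=\dots=x_n=0. \tag{2}$$

## 3 A Characterization via Coalitions

The result we reprove is the following.

**Theorem 1** (RSY). *Let $\nu$ be a regular Nash equilibrium in which $k$ agents mix. Then $\nu$ is extreme exactly when $k\le2$.*

Appendix A gives the complete proof. It also shows that, for regular $\nu$ with $k\ge3$, the smallest face containing $\nu$ has dimension at least $2^k-2k-1$, and it recovers RSY's additional term for $k\ge4$.

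The coalition count explains this number. Of the $2^k$ coalitions of mixing agents, $k+1$ have fewer than two members, and another $k$ are spent on the squares $d_i^2$. Each remaining coalition adds at least one to the bound. The count also explains the threshold. The monomial $d_1d_2$ is needed twice, and a second coalition containing agents 1 and 2 exists only when a third agent mixes.

For an illustration, take supports of sizes $3,2,2$, so that $(d_1,d_2,d_3)=(2,1,1)$. The squares sum to 6. The coalitions $\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$ supply 2 each, and $\{2,3\}$ leaves one free dimension.

With sizes $4,2,2$, the count no longer gives a positive bound. But now agent 1 can vary her weights in three directions, while her opponents' indifference imposes only two equations. She can therefore move alone without disturbing anyone's indifference. Such a move rules out regularity, and at a quasi-strict equilibrium it rules out extremality as well. This leads to the following strengthening of Theorem 1.

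**Proposition 1.** *A quasi-strict Nash equilibrium is extreme if and only if it is regular and at most two agents mix.*

The proof is in Appendix B. A totally mixed equilibrium is automatically quasi-strict, so RSY's Corollary 2 extends to action sets of unequal sizes.

**Corollary 1.** *If at least three agents have two or more actions, then no totally mixed Nash equilibrium is extreme.*

## 4 Discussion

Our proof uses the payoffs in only two ways: deviations outside the support are strictly unprofitable, and no agent can move alone while preserving the others' indifference.

The first condition cannot be dropped from Proposition 1. Let three agents each choose from $\{0,1\}$ and always receive zero. A fourth agent either abstains, receiving zero, or bets on a profile $s\in\{0,1\}^3$, receiving $\mathbf 1\{a_{-4}=s\}-1/8$. Uniform mixing together with abstention is a Nash equilibrium. In any correlated equilibrium where the fourth agent always abstains, each $s$ has probability at most $1/8$, and hence exactly $1/8$. These correlated equilibria form a face consisting of a single point. The Nash equilibrium is therefore extreme, although three agents mix.

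## Appendix A: Extremality of Regular Equilibria

We prove Theorem 1 in a quantitative form that includes RSY's Theorem 2. For a coalition $J\subseteq\{1,\dots,k\}$, put $d_J=\prod_{i\in J}d_i\ge1$. For $k\ge3$, let $\mathcal R$ consist of all such coalitions with at least two members, except for

$$\{1,2\},\ \{1,3\},\ \dots,\ \{1,k\},\quad\text{and}\quad\{1,2,3\}.$$

**Theorem 2.** *Let $\nu$ be a regular Nash equilibrium in which $k$ agents mix. If $k\le2$, then $\nu$ is extreme. If $k\ge3$, then $\nu$ lies in the relative interior of a face of dimension at least*

$$\sum_{J\in\mathcal R}d_J\ \ge\ 2^k-2k-1+\begin{cases}d_1\cdots d_k-1,&k\ge4,\\ 0,&k=3.\end{cases} \tag{3}$$

*In the latter case the dimension is at least $2^{k-3}$, so $\nu$ is not extreme.*

### A.1 The Tangent Space

The **tangent space** $T_\nu$ consists of those $\tau\in\mathbb R^A$ for which both $\nu+\varepsilon\tau$ and $\nu-\varepsilon\tau$ are correlated equilibria when $\varepsilon>0$ is small. Its dimension is that of the face whose relative interior contains $\nu$. Thus $\nu$ is extreme exactly when $T_\nu=\{0\}$. Define the linear space

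$$L=\big\{\mu\in\mathbb R^S:\ G_i\big(\mu(a_i,\cdot)\big)=0\ \text{ for all } i \text{ and } a_i\in S_i\big\}.$$

**Lemma A.1.** *If $\nu$ is quasi-strict, then $T_\nu=\{\tau\in L:\sum_a\tau(a)=0\}$ and $\dim T_\nu=\dim L-1$.*

*Proof.* A vector lies in $T_\nu$ exactly when it sums to zero and satisfies with equality every nonnegativity and incentive constraint that binds at $\nu$. The binding nonnegativity constraints make it vanish outside $S$. Constraints (1) with $a_i\notin S_i$ then read $0=0$. For $a_i\in S_i$, quasi-strictness says that (1) binds at $\nu$ exactly when $a_i'\in S_i$, and these equalities define $L$. The dimension formula follows because $\nu\in L$ has total mass one. ∎

### A.2 Moving One Agent at a Time

Call $\nu$ **rigid** if, for every agent $j$, the only solutions $x\in\mathbb R^{S_j}$ of

$$G_i(x\times\nu_{-ij})=0\qquad\text{for all } i\ne j \tag{4}$$

are the multiples of $\nu_j$.

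**Lemma A.2.** *A regular equilibrium is rigid, and a rigid equilibrium satisfies $d_1\le d_2+\dots+d_n$.*

*Proof.* The vector $\nu_j$ solves (4). Given any solution, subtract a multiple of $\nu_j$ to obtain a solution $x$ summing to zero. Applying (2) with $x_j=x$ and all other vectors zero gives $x=0$, which proves rigidity.

For $j=1$, system (4) has $d_1+1$ unknowns and $d_2+\dots+d_n$ equations. Its solution space can be one-dimensional only if there are at least $d_1$ equations. ∎

### A.3 Proof of Theorem 2

We use only that $\nu$ is quasi-strict and rigid.

Suppose $k\le2$, and view any $\mu\in L$ as a matrix on $S_1\times S_2$. Agents $i\ge3$ contribute no equations to (4). Each row therefore solves (4) for $j=2$, and rigidity gives $\mu=x\times\nu_2$ for some $x\in\mathbb R^{S_1}$. Each column is a positive multiple of $x$ and solves (4) for $j=1$, so $x$ is a multiple of $\nu_1$. Thus $L=\mathbb R\nu$, and $\nu$ is extreme by Lemma A.1.

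Suppose $k\ge3$. The space $L$ is defined by $\sum_i(1+d_i)d_i$ equations in $\prod_i(1+d_i)$ unknowns. By Lemma A.1,

$$\dim T_\nu\ \ge\ \prod_{i=1}^k(1+d_i)-1-\sum_{i=1}^k(d_i+d_i^2)\ =\ \sum_{|J|\ge2}d_J-\sum_{i=1}^kd_i^2 .$$

Put $D=d_2+\dots+d_k$. Then

$$\sum_{i=1}^k d_i^2\ \le\ d_1^2+d_2D\ \le\ d_1D+d_1d_2\ \le\ \sum_{j=2}^kd_{\{1,j\}}+d_{\{1,2,3\}} .$$

The first step uses $d_i\le d_2$ for $i\ge2$. The second is $(d_1-d_2)(D-d_1)\ge0$, which holds by Lemma A.2. The third uses $d_3\ge1$. Combining the two displays gives $\dim T_\nu\ge\sum_{J\in\mathcal R}d_J$.

The family $\mathcal R$ has $(2^k-k-1)-k$ members, each with $d_J\ge1$, and it contains $\{1,\dots,k\}$ when $k\ge4$. This gives (3). It also contains the $2^{k-3}$ coalitions that include agents 2 and 3 but not agent 1, so $\dim T_\nu\ge2^{k-3}>0$. ∎

## Appendix B: Extremality of Quasi-Strict Equilibria

*Proof of Proposition 1.* The "if" direction is part of Theorem 1. For the converse, let $\nu$ be quasi-strict and extreme.

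Suppose $x\in\mathbb R^{S_j}$ solves (4) and sums to zero, and put $\tau=x\times\nu_{-j}$. The slices of $\tau$ for agent $j$ are multiples of $\nu_{-j}$, and its slices for an agent $i\ne j$ are multiples of $x\times\nu_{-ij}$. Hence $\tau\in L$. Since $\tau$ sums to zero, Lemma A.1 gives $\tau\in T_\nu=\{0\}$, so $x=0$. As in Lemma A.2, it follows that $\nu$ is rigid. The argument of Section A.3 therefore applies and yields $k\le2$.

It remains to verify (2). Let $x_1,\dots,x_n$ each sum to zero and satisfy its premise. For $j\ge3$, the set $S_j$ is a singleton, so $x_j=0$. The equations for $i=2$ and $i=1$ then say that $x_1$ and $x_2$ solve (4) for $j=1$ and $j=2$, respectively. By rigidity they are multiples of $\nu_1$ and $\nu_2$. Both sum to zero, so both vanish, and $\nu$ is regular. ∎
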